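# Bias and Calibration of Bayesian Inference for Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior spectral embedding recovers the latent positions of a random dot product graph at the same rate under every i.i.d. prior with a density bounded away from zero and infinity. We ask whether the prior is equally immaterial for credible intervals, and show that it is not. For a smooth network summary, such as a subgraph density, the exact posterior is asymptotically normal with the efficient variance, but its center is shifted by an explicit amount comparable to its standard deviation. Whenever our limit theorem applies, some summary is undercovered. In a two-block stochastic block model, the 95% interval for the edge density under the uniform prior can have limiting coverage below 1%. We then prove that a spherical Gaussian mixture prior removes the shift for all smooth summaries simultaneously, in every fixed dimension, whether the latent distribution is discrete, lies on a curve, or has a bounded density.

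## 1 Introduction

Conclusions drawn from network data often concern a few global quantities, such as the density of edges or of triangles. A latent position model expresses these quantities as functions of unobserved vectors attached to the vertices. In the *random dot product graph* (Young and Scheinerman, 2007), two vertices are joined with probability equal to the inner product of their vectors. Athreya et al. (2018) survey the spectral methods for this model.

Xie and Xu (2020) introduced a Bayesian alternative, the *posterior spectral embedding*, which combines the Bernoulli likelihood with an i.i.d. prior on the latent positions. They proved that its average squared error contracts at the rate $1/n$, provided the prior density is bounded away from zero and infinity. Posterior samples also supply a credible interval for every network summary at no additional cost. The graph has about $n^2/2$ independent entries and only $nd$ parameters, so one may expect the prior to be irrelevant for these intervals too. Does the posterior spectral embedding forget its prior?

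The existing distribution theory concerns other procedures. Xie and Xu (2023) obtained an efficient one-step estimator of each latent position, and Tian et al. (2026) studied maximum likelihood in related latent space models. Wu and Xie (2022) proved a Bernstein–von Mises theorem for one vertex at a time, using a surrogate likelihood in which the other positions are replaced by spectral estimates. The prior disappears from their limit. They also noted that the asymptotic shape of the exact posterior had not been characterized.

In this paper we find the limit of the exact posterior of every smooth non-degenerate summary, and the prior remains in it. We show that the resulting bias cannot vanish for all summaries, and we compute it in closed form for stochastic block models. We then prove that it disappears when the i.i.d. prior is replaced by a mixture prior of the kind used by Handcock et al. (2007). To our knowledge, these are the first Bernstein–von Mises theorems for the exact posterior in the random dot product graph model.

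The bias is an instance of the incidental parameter problem of Neyman and Scott (1948). For one-way panel data, Arellano and Bonhomme (2009) showed that the population distribution of the individual effects is a bias-reducing prior, an observation that motivates our remedy. Yan et al. (2026) constructed bias-reducing priors for panels with individual and time effects.

Our proof uses a change of variables along a least favorable direction, following Castillo and Rousseau (2015). The closest general result is that of Rosa (2026), who identifies a prior-weighted divergence as the source of posterior bias and treats white noise and histogram models. That theory requires a one-step estimator to be nearly independent of its starting point. In our model this property fails on the contraction ball. The main work is to show that it holds at typical posterior draws, through a cancellation between two terms of order one.

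Section 2 introduces the summaries, and Section 3 gives their limiting posterior distribution. Section 4 treats stochastic block models, and Section 5 analyzes the mixture prior. Numerical values and discussion follow in Sections 6 and 7. All proofs are in the supplementary material.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm of a vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$ are the spectral norm, the Frobenius norm and the largest row norm, and $\circ$ is the entrywise product. Matrices in $\mathbb R^{n\times d}$ are also regarded as vectors with inner product $\langle\cdot,\cdot\rangle$. For a function $a$ on $\mathbb R^d$, $a(X)$ is obtained by applying $a$ to each row of $X$. The orthogonal group is $\mathbb O(d)$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $n$.

## 2 Preliminaries

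Fix $d$, and let $\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le1\}$. For $X=[x_1,\dots,x_n]^T\in\mathcal X^n$, we write $Y\sim\mathrm{RDPG}(X)$ if $Y$ is symmetric and the $y_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}=x_i^Tx_j$. The data are generated from $X_0=[x_{01},\dots,x_{0n}]^T$. Let $F_n$ be the empirical distribution of its rows, and put $E=(e_{ij})=Y-X_0X_0^T$.

**Condition A.** There is a distribution $F$ whose support $S$ lies in the interior of $\mathcal X$, such that $\Delta=\int xx^TdF$ is positive definite, all $x_{0i}$ belong to $S$, and $F_n\to F$ weakly.

The posterior spectral embedding $\Pi(\cdot\mid Y)$ is the posterior when $x_1,\dots,x_n$ are a priori independent with density $\pi$ on $\mathcal X$. We use the following consequence of its main theorem.

**Theorem 1** (Xie and Xu, 2020). *Suppose that Condition A holds and that $\pi$ is bounded away from $0$ and $\infty$ on $\mathcal X$. Then for some constant $M$,*
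$$\mathbb E_0\,\Pi\Big(\inf_{W\in\mathbb O(d)}\|X-X_0W\|_F>M\ \Big|\ Y\Big)\to0 .$$

A *network summary* is a function
$$\psi(X)=\frac1{n^m}\sum_{i_1,\dots,i_m=1}^nf(x_{i_1},\dots,x_{i_m}),$$
where $f(x_1,\dots,x_m)$ is fixed, symmetric, and an infinitely differentiable function of the inner products $x_a^Tx_b\in(0,1)$, $a\le b$. Its gradient field is
$$g_n(x)=m\int\nabla_1f(x,x_2,\dots,x_m)\,dF_n(x_2)\cdots dF_n(x_m).$$
We call $\psi$ *non-degenerate* if this field, computed with $F$ in place of $F_n$, does not vanish identically on $S$.

**Example** (Subgraph densities). The kernels $x_1^Tx_2$ and $(x_1^Tx_2)(x_2^Tx_3)(x_3^Tx_1)$ give the edge density and the triangle density. Every graph with at least one edge gives a summary in this way, after symmetrization. These kernels are positive and homogeneous, so Euler's identity shows that the summaries are non-degenerate.

Put $w(p)=1/\{p(1-p)\}$. The *least favorable field* $v_n$ of $\psi$ is defined on the interior of $\mathcal X$ by
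$$\int h_n(x,y)\,y\,dF_n(y)=g_n(x),\qquad h_n(x,y)=w(x^Ty)\{v_n(x)^Ty+x^Tv_n(y)\},\tag{1}$$
together with the requirement that $\int v_n(x)x^TdF_n$ be symmetric. Equation (1) is imposed at all interior points, so $v_n$ can be differentiated even when $F$ is discrete. Define
$$\sigma_n^2=\int g_n^Tv_n\,dF_n=\frac12\iint\frac{h_n(x,y)^2}{w(x^Ty)}\,dF_n(x)\,dF_n(y),\qquad Z_n=\frac1{2n}\sum_{i,j}e_{ij}h_n(x_{0i},x_{0j}).$$

**Lemma 1.** *Under Condition A, $v_n$ exists and is unique for large $n$. Its derivatives of each order are bounded on compact subsets of the interior of $\mathcal X$, uniformly in $n$. If $\psi$ is non-degenerate, then $c\le\sigma_n\le C$ and $Z_n/\sigma_n\to N(0,1)$ in distribution.*

**Remark 1** (Target and scale). As in Xie and Xu (2020), the parameter is $X_0$, so our target is $\psi(X_0)$. Its Cramér–Rao bound is $\{1+o(1)\}\sigma_n^2/n^2$, and an efficient estimator behaves like $\psi(X_0)+Z_n/n$.

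## 3 Limit Distribution of the Posterior Spectral Embedding

The likelihood is invariant under rotations, but the prior is not, so the prior selects the orientation of a posterior draw. Set $\pi=0$ outside $\mathcal X$, and define
$$H(W)=\int\log\pi(W^Tx)\,dF(x),\qquad W\in\mathbb O(d).$$

**Condition B.** The density $\pi$ is positive and continuously differentiable on $\mathcal X$, and one of the following holds.

- (B1) On $\mathcal X$, $\pi(x)$ depends only on $\|x\|$.
- (B2) Every maximizer $W$ of $H$ satisfies $\pi(W^Tx)=\pi(x)$ for all $x\in\mathbb R^d$.

The uniform prior used in the experiments of Xie and Xu (2020) satisfies (B1). Case (B2) covers any prior for which $H$ has a unique maximizer $W_*$ with $W_*^TS$ in the interior of $\mathcal X$, since $X_0$ may be replaced by $X_0W_*$. The following is our first main result.

**Theorem 2.** *Assume Conditions A and B. Let $\psi$ be a non-degenerate summary, and put*
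$$b_n=\int\{\operatorname{div}v_n(x)+v_n(x)^T\nabla\log\pi(x)\}\,dF_n(x).\tag{2}$$
*Then, in probability,*
$$\sup_{t\in\mathbb R}\left|\Pi\big(n\{\psi(X)-\psi(X_0)\}\le t\mid Y\big)-\Phi\Big(\frac{t-Z_n-b_n}{\sigma_n}\Big)\right|\to0.\tag{3}$$
*With $z=\Phi^{-1}(1-\alpha/2)$, the equal-tailed credible interval of level $1-\alpha$ contains $\psi(X_0)$ with probability*
$$\Phi(z-b_n/\sigma_n)-\Phi(-z-b_n/\sigma_n)+o(1).\tag{4}$$

The interval therefore has the efficient length, and its coverage tends to the nominal level if and only if $b_n\to0$.

**Remark 2.** The integrand in (2) is the Stein operator of $\pi$ applied to $v_n$. If $F$ has a continuously differentiable density $f_0$, integration by parts gives
$$b_n=\int v_n^T\nabla\log(\pi/f_0)\,dF+o(1).$$
A mismatched prior moves each vertex by order $1/n$. This is negligible against the error $n^{-1/2}$ of one vertex, but not against the error $1/n$ of a summary.

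**Example** (A bias equal to the dimension). Let $\psi^*(X)=-n^{-2}\sum_{i,j}\log(1-p_{ij})$. This is the mean intensity when each edge is viewed as the indicator that a Poisson count is positive. Here $g_n(x)=2\int y/(1-x^Ty)\,dF_n(y)$, and (1) is solved by $v_n(x)=x$. Under the uniform prior, for every $F$,
$$b_n=d,\qquad\sigma_n^2=2\iint\frac{x^Ty}{1-x^Ty}\,dF_n(x)\,dF_n(y).\tag{5}$$

For a particular summary the bias may vanish by accident. It never vanishes for all of them.

**Theorem 3.** *Assume Conditions A and B, and let $\psi_k(X)=n^{-1}\sum_i\|x_i\|^{2k}$. For all sufficiently large integers $k$, the credible interval for $\psi_k$ has coverage whose upper limit is strictly below $1-\alpha$. If $F$ has finite support, this upper limit tends to zero as $k\to\infty$.*

## 4 Application: The Mean Degree in Stochastic Block Models

Consider a stochastic block model with $d$ blocks and a positive definite block probability matrix $B$. Thus $F$ puts mass $\rho_k>0$ on linearly independent points $\nu_1,\dots,\nu_d$, and $B_{kl}=\nu_k^T\nu_l$. The mean expected degree $n^{-1}\sum_{i,j}p_{ij}$ is $n$ times the edge density. It is estimated without bias by the observed mean degree $\overline{\deg}=n^{-1}\sum_{i,j}y_{ij}$.

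**Theorem 4.** *In this model, assume Condition A and let $\pi$ be uniform. In the sense of (3), the posterior of the mean expected degree is asymptotically $N(\overline{\deg}+b,\ \sigma^2)$, where*
$$b=d-4\sum_{k,l}\rho_kB_{kl}+\operatorname{tr}\{B^{-1}(B\circ B)\},\qquad\sigma^2=2\sum_{k,l}\rho_k\rho_lB_{kl}(1-B_{kl}).$$

**Remark 3.** For an Erdős–Rényi graph with edge probability $p$, the bias is $1-3p$. If $B$ is replaced by $\epsilon B$, then $b=d+O(\epsilon)$ and $\sigma^2=O(\epsilon)$. At low edge density the posterior thus raises the mean degree by about $d$, and the limiting coverage tends to zero with $\epsilon$.

## 5 A Mixture-based Posterior Spectral Embedding

Remark 2 suggests letting the prior learn the latent distribution. That argument does not apply to block models or curves, which have no density. Even when a density exists, it involves a derivative that need not exist. Nevertheless, one prior handles all of these cases.

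We use spherical Gaussian components, as in Handcock et al. (2007), with a prior on their number, as in Miller and Harrison (2018). Let $\Pr(K=k)=2^{-k}$ for $k\ge1$. Given $K$, draw weights $\omega$ uniformly from the simplex and labels $z_1,\dots,z_n$ i.i.d. from $\omega$. Independently draw
$$\mu_k\sim N(0,I_d),\qquad\tau_k\sim\mathrm{Unif}(0,1),\qquad\varepsilon_i\sim N(0,I_d),$$
and set
$$x_i=\mu_{z_i}+\tau_{z_i}\varepsilon_i.\tag{6}$$
The prior $\Pi_{\rm mix}$ is this joint distribution conditioned on $X\in\mathcal X^n$.

**Condition C.** The $x_{0i}$ are i.i.d. from a distribution $F$ as in Condition A, and $F=\lambda F^{(1)}+(1-\lambda)F^{(2)}$ for some $\lambda\in[0,1]$. Here $F^{(1)}$ has a bounded Lebesgue density, and for some $\kappa<2$ the support of $F^{(2)}$ can be covered by $O(\eta^{-\kappa})$ balls of radius $\eta$ as $\eta\to0$.

This includes positive semidefinite stochastic block models, their degree-corrected versions, and distributions on smooth curves. No smoothness of the density is assumed. When $d=1$, the decomposition imposes no restriction.

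**Theorem 5.** *Assume Condition C and use the prior $\Pi_{\rm mix}$, with probabilities taken over $(X_0,Y)$. The conclusion of Theorem 1 holds. For every non-degenerate summary, (3) holds with $b_n=0$. In particular, its equal-tailed credible interval has the efficient length and coverage tending to $1-\alpha$.*

The prior depends neither on the summary nor on the type of $F$, and the posterior samples need no correction. The proof does not estimate $F$ in any strong norm. It only uses that the marginal likelihood of the graph is within a factor $e^{o(n)}$ of the true one.

## 6 Numerical Examples

Table 1 evaluates (4) using Theorem 4 and formula (5). Its entries are limiting values, not simulation results. Blocks have equal sizes, and the two-block rows list the within-block and between-block probabilities. The last row is the three-block design of Xie and Xu (2020), with positions $(0.3,0.3)$, $(0.3,0.6)$ and $(0.6,0.3)$.

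**Table 1.** Limiting coverage of 95% credible intervals under the uniform prior. Under $\Pi_{\rm mix}$, with i.i.d. block labels, the limit is 0.95 in every row.

| Model | Summary | $b$ | $\sigma$ | Coverage |
|---|---|---|---|---|
| Erdős–Rényi, $p=0.5$ | edge density | −0.500 | 0.707 | 0.89 |
| Erdős–Rényi, $p=0.1$ | edge density | 0.700 | 0.424 | 0.62 |
| Two blocks, $(0.5,\,0.25)$ | edge density | 0.167 | 0.661 | 0.94 |
| Two blocks, $(0.1,\,0.05)$ | edge density | 1.633 | 0.371 | 0.007 |
| Three blocks, $d=2$ | $\psi^*$ | 2.000 | 0.996 | 0.48 |

## 7 Discussion

A correctly specified likelihood and the contraction rate $1/n$ do not guarantee valid uncertainty statements about a network as a whole. An i.i.d. prior and the mixture prior contract at the same rate, yet only the second is calibrated for all summaries.

Our results assume dense graphs, a known dimension, and latent positions away from the boundary of $\mathcal X$. Theorem 2 does not cover non-radial priors whose preferred rotation pushes $S$ against that boundary. Theorem 5 is pointwise in $F$, and it does not cover singular latent distributions of dimension two or more. We leave these cases open.

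---

# Supplementary Material

## A General tools

We drop the index $n$ from $g_n,v_n,h_n$. A subscript $ij$ on a kernel denotes its value at $(x_{0i},x_{0j})$, and $w_{ij}=w(p_{0ij})$ with $p_{0ij}=x_{0i}^Tx_{0j}$. Put $\Delta_n=X_0^TX_0/n$. The log-likelihood is $\ell(X)=\sum_{i\le j}\ell_{ij}(x_i^Tx_j)$, set to $-\infty$ if an inner product leaves $[0,1]$. It satisfies
$$\ell_{ij}'(p)=(y_{ij}-p)w(p),\qquad\ell_{ij}''(p)=-\ell_{ij}'(p)^2\le-1.\tag{7}$$

### A.1 The information operator

*Proof of Lemma 1.* Let $G(x)=\int w(x^Ty)yy^TdF_n(y)$, and let $\mathcal G$ be the block diagonal operator on $\mathbb R^{n\times d}$ with blocks $G(x_{0i})$. For $D$ with rows $\delta_i$, define
$$(\mathcal ID)_i=\frac1n\sum_jw_{ij}(\delta_i^Tx_{0j}+x_{0i}^T\delta_j)x_{0j}.$$
This operator is symmetric, and
$$\langle D,\mathcal ID\rangle=\frac1{2n}\sum_{i,j}w_{ij}(\delta_i^Tx_{0j}+x_{0i}^T\delta_j)^2 .$$
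Let $\mathcal P$ be the orthogonal projection onto $\{X_0\Omega:\Omega^T=-\Omega\}$. Then $\mathcal I\mathcal P=0$, and $\mathcal PD=0$ exactly when $X_0^TD$ is symmetric. In that case, since $w\ge4$,
$$\langle D,\mathcal ID\rangle\ge\frac4n\big(\|X_0D^T\|_F^2+\|X_0^TD\|_F^2\big)\ge c\|D\|_F^2 .$$
Put $\mathcal J=\mathcal I+\mathcal P$ and $\mathcal K=\mathcal J-\mathcal G$. An orthonormal basis of the range of $\mathcal P$ has entries $O(n^{-1/2})$. Hence
$$cI\preceq\mathcal J\preceq CI,\qquad cI\preceq\mathcal G\preceq CI,\qquad\text{every entry of }\mathcal K\text{ is }O(1/n).\tag{8}$$

The gradient of $\psi$ at $X_0$ is $g(X_0)/n$, so rotation invariance gives $\mathcal Pg(X_0)=0$. Thus $V=\mathcal J^{-1}g(X_0)$ is the unique solution of $\mathcal IV=g(X_0)$ and $\mathcal PV=0$. Writing $V_j$ for its rows, the unique normalized solution of (1) is
$$v(x)=G(x)^{-1}\Big\{g(x)-\frac1n\sum_jw(x^Tx_{0j})\,x_{0j}\,x^TV_j\Big\}.\tag{9}$$
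The derivative bounds follow from $\|V\|_F=O(\sqrt n)$. By (8),
$$\sigma_n^2=n^{-1}\langle g(X_0),\mathcal J^{-1}g(X_0)\rangle\asymp\int\|g\|^2dF_n,$$
and the last integral has a positive limit if $\psi$ is non-degenerate. Finally, $Z_n$ is a sum of independent centered terms of size $O(1/n)$, with total variance $\sigma_n^2+O(1/n)$. Lindeberg's theorem applies. ∎

From now on $v$ is multiplied by a fixed smooth cutoff that equals one near $S$ and is supported in the interior of $\mathcal X$. Only the values near $S$ enter $b_n$, $\sigma_n$ and $Z_n$.

### A.2 Concentration

**Lemma A.1.** *Let $Y\sim\mathrm{RDPG}(X)$ for any $X\in\mathcal X^n$, and let $\tilde E=(\tilde e_{ij})=Y-XX^T$. Let $k,k'$ be non-random arrays bounded by a constant. For every $\epsilon>0$, the following hold with probability at least $1-e^{-c_\epsilon n}$ for large $n$, uniformly in $X,k,k'$:*

- *(i)* $\|\tilde E\circ k\|_2\le C\sqrt n$;
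- *(ii)* $\max_i|n^{-1}\sum_j\tilde e_{ij}k_{ij}|\le\epsilon$;
- *(iii)* $|n^{-3/2}\sum_{i,j}\tilde e_{ij}k_{ij}|\le\epsilon$;
- *(iv)* $n^{-2}\big|\sum_i(\sum_j\tilde e_{ij}k_{ij})(\sum_j\tilde e_{ij}k'_{ij})-\sum_{i,j}p_{ij}(1-p_{ij})k_{ij}k'_{ij}\big|\le\epsilon$.

*Proof.* Part (i) is the standard norm bound for matrices with independent, centered, bounded entries (Vershynin, 2018, Theorem 4.4.5), applied to the two triangles. Parts (ii) and (iii) follow from Hoeffding's inequality.

For (iv), the map $(\tilde e_{ij})_{i\le j}\mapsto(n^{-1}\sum_j\tilde e_{ij}k_{ij})_i$ has rank at most $n$ and norm $O(n^{-1/2})$. The expression is therefore a centered quadratic form whose matrix $\Lambda$ has $\|\Lambda\|_2=O(1/n)$ and $\|\Lambda\|_F^2=O(1/n)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds its tail by $2\exp\{-c\min(\epsilon^2/\|\Lambda\|_F^2,\ \epsilon/\|\Lambda\|_2)\}$. ∎

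### A.3 A second-order cancellation

Let $\mathbb P$ be the joint law of the data and one posterior draw $X$. Let $W=W(X)$ be the orthogonal polar factor of $X_0^TX$, which minimizes $\|X-X_0W\|_F$. Put
$$\tilde X=XW^T=X_0+D,\qquad q_{ij}=p_{ij}-p_{0ij}=\delta_i^Tx_{0j}+x_{0i}^T\delta_j+\delta_i^T\delta_j .$$
Then $X_0^TD$ is symmetric, so $\mathcal PD=0$.

Call a kernel *smooth* if its derivatives of each order are bounded near $S\times S$, uniformly in $n$. After a cutoff and a Fourier expansion, such a kernel is a series of products $a(x)a'(y)$ of fixed trigonometric functions. Its coefficients decay faster than any power of the frequency, uniformly in $n$.

Consider an expression that is linear in the kernel and is bounded, on all these products, by one $O_{\mathbb P}(1)$ variable times a polynomial in the frequency. If it is $o_{\mathbb P}(1)$ for each product, then it is $o_{\mathbb P}(1)$ for the kernel. We call this *separation of variables*. In each use below, the polynomial bound follows from $\|D\|_F=O_{\mathbb P}(1)$ and the norm bound (i).

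For an $\mathbb R^d$-valued kernel $k$, let $R^k(X)$ be the matrix with rows
$$\frac1n\sum_j(y_{ij}-x_i^Tx_j)\,k(x_i,x_j).$$
Let $A(x)=\nabla g(x)$, which is symmetric because $g$ is a gradient. Let $\mathcal A$ be block diagonal with blocks $A(x_{0i})$. Differentiating (1) gives $A(x)=\int y\,\nabla_1h(x,y)^TdF_n(y)$ near $S$. The kernels
$$s(x,y)=w(x^Ty)G(x)^{-1}y,\qquad r(x,y)=\nabla_1h(x,y)-A(x)s(x,y)$$
therefore satisfy
$$\int s(x,y)y^TdF_n(y)=I_d,\qquad\int r(x,y)y^TdF_n(y)=0.\tag{10}$$
Put $\xi=R^s(X_0)$, $\zeta=R^r(X_0)$, $s'=r+As/2$, and
$$Q(U)=\langle U,\zeta\rangle+\tfrac12\langle U,\mathcal AU\rangle,\qquad\bar Q_n=\frac1{n^2}\sum_{i,j}\frac{s_{ij}^Ts'_{ij}}{w_{ij}}=\frac1{2n}\operatorname{tr}(\mathcal A\mathcal G^{-1}).$$
The last equality uses (10). By Lemma A.1(iv), $\|\xi\|_F$ and $\|\zeta\|_F$ are at most $C$ with probability tending to one, and
$$Q(\xi)=\langle R^s(X_0),R^{s'}(X_0)\rangle=\bar Q_n+o_{\mathbb P}(1).\tag{11}$$

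We say that the posterior draw is *regular* if:

- (R1) $\|D\|_F=O_{\mathbb P}(1)$ and $\|D\|_{2\to\infty}=o_{\mathbb P}(1)$;
- (R2) $\beta_a:=n^{-1/2}\sum_ia(x_{0i})\delta_i=o_{\mathbb P}(1)$ for every fixed smooth function $a$;
- (R3) $Q(\xi-D)=\bar Q_n+o_{\mathbb P}(1)$.

**Lemma A.2.** *Suppose the draw is regular. Fix $t$, and put $X'=\tilde X+(t/n)v(\tilde X)$ and $\Psi_n=n\{\psi(X)-\psi(X_0)\}$. Then*
$$\ell(X')-\ell(X)=-t(\Psi_n-Z_n)-t^2\sigma_n^2/2+o_{\mathbb P}(1),$$
$$n\{\psi(X')-\psi(X)\}=t\sigma_n^2+o_{\mathbb P}(1).$$

*Proof.* The second statement follows from a first-order expansion and (R1). For the first, (7) and Taylor's formula give
$$\ell(X')-\ell(X)=tS_n+\frac{t^2}{n^2}\sum_{i\le j}\Big\{\ell'_{ij}(p_{ij})\,v(\tilde x_i)^Tv(\tilde x_j)-\tfrac12(y_{ij}-p_{ij})^2h(\tilde x_i,\tilde x_j)^2\Big\}+O_{\mathbb P}(1/n),$$
where
$$S_n=\frac1n\sum_{i\le j}(e_{ij}-q_{ij})\,h(\tilde x_i,\tilde x_j).$$
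In the term of order $t^2$, (R1) allows us to replace $\tilde X$ by $X_0$. By Chebyshev's inequality that term is $-t^2\sigma_n^2/2+o_{\mathbb P}(1)$. The same replacement shows that the diagonal of $S_n$ is $o_{\mathbb P}(1)$, so $\sum_{i\le j}$ may be changed to $\frac12\sum_{i,j}$. It remains to prove that $S_n+\Psi_n=Z_n+o_{\mathbb P}(1)$.

For a smooth function $a$, write $a(\tilde X)=a(X_0)+a_1+a_2$, where $a_1$ is linear in $D$. Then $\|a(X_0)\|=O(\sqrt n)$, $\|a_1\|=O_{\mathbb P}(1)$, and $\|a_2\|\le C\|D\|_{2\to\infty}\|D\|_F=o_{\mathbb P}(1)$. Since $\|E\|_2=O_{\mathbb P}(\sqrt n)$, the quantity $n^{-1}a(\tilde X)^TEa'(\tilde X)$ equals its first-order expansion in $D$ up to $o_{\mathbb P}(1)$. Separation of variables and the symmetry of $h$ give
$$\frac1{2n}\sum_{i,j}e_{ij}h(\tilde x_i,\tilde x_j)=Z_n+\langle D,\mathcal A\xi+\zeta\rangle+o_{\mathbb P}(1).$$

We expand the two remaining quantities to second order in $D$. The remainders are $O(\sum_i\|\delta_i\|^3)=o_{\mathbb P}(1)$. Each mixed term has the form $n^{-1}\sum_{i,j}\delta_i^Tk_{ij}\delta_j$ for a smooth matrix kernel $k$, and is $o_{\mathbb P}(1)$ by (R2) and separation of variables. Using (1) and its derivative, we obtain
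$$\frac1{2n}\sum_{i,j}q_{ij}h(\tilde x_i,\tilde x_j)=\langle D,g(X_0)\rangle+\langle D,\mathcal AD\rangle+o_{\mathbb P}(1),$$
$$\Psi_n=\langle D,g(X_0)\rangle+\tfrac12\langle D,\mathcal AD\rangle+o_{\mathbb P}(1).$$
Combining the last three displays yields
$$S_n+\Psi_n-Z_n=\langle D,\mathcal A\xi+\zeta\rangle-\tfrac12\langle D,\mathcal AD\rangle+o_{\mathbb P}(1)=Q(\xi)-Q(\xi-D)+o_{\mathbb P}(1).$$
This is $o_{\mathbb P}(1)$ by (11) and (R3). ∎

### A.4 The change of variables

Let the parameter $\vartheta$ consist of $X$, further points $\mu_1,\dots,\mu_K\in\mathbb R^d$, and possibly other coordinates. For an i.i.d. prior, take $K=0$. Let $\varpi$ be the conditional prior density of $(X,\mu)$ given the other coordinates. Put $v^W(x)=W^Tv(Wx)$. Let $T_t$ apply the map
$$x\mapsto x+(t/n)\,v^{W(X)}(x)$$
to every $x_i$ and every $\mu_k$. It sends $X$ to $X'W$.

**Proposition A.3.** *Let $\psi$ be non-degenerate. Suppose that the draw is regular, that $K=o_{\mathbb P}(n)$, and that for every $t$,*
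$$\log\frac{\varpi(T_t\vartheta)}{\varpi(\vartheta)}+\frac tn\sum_i\operatorname{div}v^W(x_i)=tb_n+o_{\mathbb P}(1),\tag{12}$$
*where $b_n$ depends only on $X_0$. Then (3) and (4) hold with this $b_n$.*

*Proof.* Work on the set where $K\le n$ and the smallest singular value of $X_0^TX/n$ exceeds $\lambda_{\min}(\Delta)/2$. It has probability tending to one. The polar factor is smooth on invertible matrices, and hence Lipschitz on compact sets of them. On our set, therefore,
$$\|W(X_1)-W(X_2)\|_F\le Cn^{-1/2}\|X_1-X_2\|_F .$$
It follows that $T_t$ is the identity plus $t/n$ times a $C$-Lipschitz map, and so is injective for large $n$. The derivative of that Lipschitz map is block diagonal with blocks $\nabla v^W$, plus a matrix of rank at most $d^2$ and norm $O(1)$. Thus
$$\log\det\nabla T_t=\frac tn\sum_i\operatorname{div}v^W(x_i)+O\{(K+1)/n\}.$$

Put $U_n=\Psi_n-Z_n-b_n$. By the change of variables formula, $\Pi(T_t\mathcal B\mid Y)=\int_{\mathcal B}e^{\Lambda_t}\,d\Pi(\cdot\mid Y)$ for measurable subsets $\mathcal B$ of our set. Lemma A.2 and (12) give
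$$\Lambda_t=-tU_n-t^2\sigma_n^2/2+o_{\mathbb P}(1),\qquad U_n\circ T_t=U_n+t\sigma_n^2+o_{\mathbb P}(1).$$

Realize all the data on one probability space. Every subsequence has a further subsequence along which, almost surely and for every rational $t$, both remainders tend to zero uniformly on subsets $\mathcal B_{n,t}$ of posterior probability tending to one. Fix such an outcome, and consider any subsequence along which $\sigma_n\to\sigma>0$.

The bounds $\int_{\mathcal B_{n,t}}e^{\Lambda_t}d\Pi(\cdot\mid Y)\le1$ for $t=\pm1$ show that the posterior laws of $U_n$ are tight. Let $\nu$ be a limit point. For continuous, compactly supported $\phi\ge0$, integrating $\phi(U_n)$ over $T_t\mathcal B_{n,t}$ gives
$$\int\phi\,d\nu\ge\int\phi(u+t\sigma^2)\,e^{-tu-t^2\sigma^2/2}\,d\nu(u).$$
This says that the measure $e^{u^2/(2\sigma^2)}d\nu(u)$ dominates its translate by $t\sigma^2$. Using both $t$ and $-t$, it is invariant under a dense set of translations. It is therefore a multiple of Lebesgue measure, and $\nu=N(0,\sigma^2)$.

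The limit is continuous, so (3) follows. The endpoints of the credible interval are then
$$\psi(X_0)+\{Z_n+b_n\pm z\sigma_n+o_{\mathbb P}(1)\}/n,$$
and Lemma 1 gives (4). ∎

The next lemma ensures that $T_t$ does not move the draw out of $\mathcal X^n$.

**Lemma A.4.** *Suppose that (R1) holds and that the prior density of $X$ is the restriction to $\mathcal X^n$ of a function invariant under right multiplication by $\mathbb O(d)$. Then, with probability tending to one, every $x_i$ is at distance at least $n^{-1/2}$ from the boundary of $\mathcal X$.*

*Proof.* By (R1), we may assume that all $\tilde x_i$ lie in a fixed compact subset of the interior of $\mathcal X$. In particular, $\|x_i\|\le1-c$. Given the data and $\tilde X$, the matrix $W$ has the Haar distribution conditioned on $\tilde XW\ge0$. This event contains a fixed neighborhood of $I_d$, so its Haar measure is at least $c$.

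A column of a Haar matrix has the law of $\gamma/\|\gamma\|$, where $\gamma\sim N(0,I_d)$. The function $\gamma\mapsto\min_i\tilde x_i^T\gamma$ increases at rate at least $c$ in the direction $(1,\dots,1)$. Conditioning on the orthogonal component of $\gamma$ shows that this function falls in $[0,n^{-1/4}]$ with probability $O(n^{-1/4})$. Also $\Pr(\|\gamma\|>n^{1/4})\to0$. Hence the Haar probability that the smallest entry of $\tilde XW$ lies in $[0,n^{-1/2}]$ tends to zero. ∎

## B Proofs for Section 3

The plan is to compare the posterior with a Gaussian measure up to a factor $e^{o(n)}$, which suffices to prove regularity, and then to verify (12).

### B.1 A Gaussian comparison

Put
$$L(D)=n\langle D,\mathcal G\xi\rangle-\frac n2\langle D,\mathcal JD\rangle,\qquad C_n=\int e^{L(D)}\,dD .$$
The measure $\Gamma$ with density $e^L/C_n$ is Gaussian, with covariance $(n\mathcal J)^{-1}$ and mean $\bar D=\xi-\mathcal J^{-1}\mathcal K\xi$. Since $\|\mathcal K\|_F=O(1)$ and $\|\operatorname{Cov}\xi\|_2=O(1/n)$, we have $\mathbb E_0\|\bar D-\xi\|_F^2=O(1/n)$.

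We work on an event of probability tending to one on which
$$\|\xi\|_F+\|\zeta\|_F\le C,\qquad\|\xi\|_{2\to\infty}\le C\sqrt{(\log n)/n},\qquad\|\bar D-\xi\|_F\le n^{-1/3},$$
and Lemma A.1(i) holds for $E$ with the arrays $w_{ij}$ and $w_{ij}^2(1-2p_{0ij})$. The second bound is Hoeffding's inequality. Increase $M$ in Theorem 1 so that
$$\mathcal D_n=\{D:\|D\|_F\le M,\ \|D\|_{2\to\infty}\le n^{-1/4}\}$$
satisfies $\Gamma(\mathcal D_n)\to1$.

**Lemma B.1.** *On this event, for each $\epsilon>0$ and uniformly over Borel sets $\mathcal B$,*
$$\Pi(D\in\mathcal B,\ \|D\|_F\le M\mid Y)\le e^{o(n)}\{e^{-cn\epsilon^2}+\Gamma(\mathcal B^{2\epsilon})\},$$
*where $\mathcal B^{2\epsilon}$ is the $2\epsilon$-neighborhood of $\mathcal B$ in the Frobenius norm.*

*Proof.* In Steps 1 and 2, $D$ is any matrix with $\|D\|_F\le M+1$, and $X=X_0+D$.

*Step 1: small rows.* The bound on $\|E\circ w\|_2$ gives
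$$\sum_{i\le j}e_{ij}w_{ij}q_{ij}=n\langle D,\mathcal G\xi\rangle+O(\sqrt n).\tag{13}$$
Suppose that $\|D\|_{2\to\infty}\le n^{-1/4}$. By (7), $\ell(X)-\ell(X_0)$ equals the left side of (13), minus $\frac14\sum_{i,j}e_{ij}^2w_{ij}^2q_{ij}^2$, plus $O(n^{3/4})$. We have
$$e_{ij}^2w_{ij}^2=w_{ij}+w_{ij}^2(1-2p_{0ij})e_{ij}.$$
The matrix $(q_{ij}^2)$ has rank at most $4d^2$ and Frobenius norm $O(n^{1/4})$. The random part of the quadratic term is therefore $O(n^{3/4})$, and
$$\ell(X_0+D)-\ell(X_0)=L(D)+\frac n2\|\mathcal PD\|_F^2+o(n).\tag{14}$$

*Step 2: large rows.* Now suppose that $\|\mathcal PD\|_F\le n^{-1/2}$, with no restriction on individual rows. Let $O=\{i:\|\delta_i\|>n^{-1/4}\}$. Then $|O|\le C\sqrt n$ and $\sum_{i\in O}\|\delta_i\|\le Cn^{1/4}$. Let $D^\circ$ be $D$ with these rows set to zero, and let $p^\circ_{ij}$ be the corresponding edge probabilities. By (7),
$$\ell_{ij}(p_{ij})-\ell_{ij}(p_{ij}^\circ)\le\ell'_{ij}(p_{ij}^\circ)(p_{ij}-p_{ij}^\circ)-\tfrac12(p_{ij}-p_{ij}^\circ)^2 .$$

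Only pairs meeting $O$ contribute. For $i\in O$, we have $\ell'_{ij}(p^\circ_{ij})=e_{ij}w_{ij}+O(\|\delta_j^\circ\|)$. If also $j\notin O$, then $p_{ij}-p^\circ_{ij}=\delta_i^T(x_{0j}+\delta_j)$. By (13), the linear terms sum to
$$n\langle D-D^\circ,\mathcal G\xi\rangle+O(n^{3/4})=o(n).$$
The squares with $i\in O$ and $j\notin O$ sum to at least $cn\|D-D^\circ\|_F^2$. The entries of $\mathcal P$ are $O(1/n)$, so $\|\mathcal PD^\circ\|_F=o(1)$. Applying (14) to $D^\circ$ gives
$$\ell(X_0+D)-\ell(X_0)\le L(D^\circ)-cn\|D-D^\circ\|_F^2+o(n).\tag{15}$$

*Step 3: the prior and the rotation.* Restricting the integral to $X_0+\mathcal D_n$ and using (14),
$$\int e^{\ell(X)-\ell(X_0)}\prod_i\pi(x_i)\,dX\ge e^{nH(I_d)-o(n)}C_n .$$

Consider any sequence $X\in\mathcal X^n$ with $\|X-X_0W(X)\|_F\le M$ and $W(X)\to W_\infty$. The empirical law of its rows converges to the image of $F$ under $W_\infty^T$. Since $\log\pi$ is continuous on the closed set $\mathcal X$,
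$$\frac1n\sum_i\log\pi(x_i)\to H(W_\infty).\tag{16}$$
The function $H$ is upper semicontinuous, and $I_d$ maximizes it under either (B1) or (B2). By compactness, $\prod_i\pi(x_i)\le e^{nH(I_d)+o(n)}$ uniformly over $\|X-X_0W(X)\|_F\le M$.

Take a $1/n$-net of $\mathbb O(d)$ with at most $n^C$ points. If $W'$ is the net point nearest to $W(X)$, then $XW'^T-X_0$ is within $n^{-1/2}$ of the aligned error in Frobenius norm. The map $X\mapsto XW'^T$ preserves volume and likelihood. The probability in the lemma is thus at most
$$e^{o(n)}C_n^{-1}\int_{\mathcal B'}e^{\ell(X_0+D)-\ell(X_0)}\,dD,$$
where $\mathcal B'$ consists of the $D$ within $n^{-1/2}$ of $\mathcal B$ that satisfy $\|D\|_F\le M+1$ and $\|\mathcal PD\|_F\le n^{-1/2}$.

*Step 4: integration.* There are $e^{o(n)}$ possible sets $O$. Fix one and apply (15). Let $D^\bullet$ be obtained from $D^\circ$ by filling the rows in $O$ with arbitrary points of $[0,1/n]^d$. Then $\|D^\bullet-D^\circ\|_F=o(1)$ and $L(D^\bullet)=L(D^\circ)+o(n)$. Replacing the integration over the rows in $O$ by integration over these cubes costs at most $(Cn)^{d|O|}=e^{o(n)}$.

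If $D\in\mathcal B'$ and $\|D-D^\circ\|_F\le\epsilon$, then $D^\bullet\in\mathcal B^{2\epsilon}$. These $D$ contribute at most $e^{o(n)}\Gamma(\mathcal B^{2\epsilon})$. By (15), the remaining $D$ contribute at most $e^{o(n)-cn\epsilon^2}$. ∎

### B.2 Proof of Theorem 2

*Regularity.* Let $\phi$ be a function, possibly depending on the data, that is $C$-Lipschitz on $\{\|D\|_F\le M+1\}$ and tends to zero in $\Gamma$-probability. Extend it to a globally Lipschitz function. Its $\Gamma$-median tends to zero, so Gaussian concentration gives $\Gamma(|\phi|>\epsilon)\le e^{-c_\epsilon n}$ for large $n$. Lemma B.1 and Theorem 1 then give $\phi(D)=o_{\mathbb P}(1)$.

Taking $\phi(D)=\|D\|_{2\to\infty}$ proves (R1). Taking the coordinates of $n^{-1/2}\sum_ia(x_{0i})(\delta_i-\xi_i)$ proves (R2), because $n^{-1/2}\sum_ia(x_{0i})\xi_i=o_{\mathbb P}(1)$ by Lemma A.1(iii).

For (R3), take $\phi(D)=Q(\xi-D)-\bar Q_n$. Under $\Gamma$, the variable $Q(\bar D-D)$ has variance $O(1/n)$ and mean
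$$\frac1{2n}\operatorname{tr}(\mathcal A\mathcal J^{-1})=\bar Q_n+O(n^{-1/2}).$$
Here we used $\|\mathcal A\|_F=O(\sqrt n)$ and $\|\mathcal J^{-1}-\mathcal G^{-1}\|_F=O(1)$, which follows from (8). Since $\|\bar D-\xi\|_F\to0$, this $\phi$ tends to zero in $\Gamma$-probability, and (R3) follows.

*Verification of (12).* We have $\operatorname{div}v^W(x_i)=\operatorname{div}v(\tilde x_i)$. By (R1), the second term in (12) is $t\int\operatorname{div}v\,dF_n+o_{\mathbb P}(1)$.

Under (B1), Lemma A.4 shows that the shifted draw lies in $\mathcal X^n$ with probability tending to one. By radial symmetry, the first term in (12) is then
$$\sum_i\log\frac{\pi\{\tilde x_i+(t/n)v(\tilde x_i)\}}{\pi(\tilde x_i)}=t\int v^T\nabla\log\pi\,dF_n+o_{\mathbb P}(1).\tag{17}$$

Under (B2), consider the draws whose $W$ is at least a fixed distance from the maximizers of $H$. By (16), the prior bound in Step 3 improves on this set by a factor $e^{-cn}$, so the set has vanishing posterior probability. Hence $W$ is within $o_{\mathbb P}(1)$ of a symmetry $W_*$ of $\pi$, and
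$$\max_i\|x_i-W_*^Tx_{0i}\|=o_{\mathbb P}(1).$$
A symmetry preserves $\mathcal X$, so all $x_i$ stay away from its boundary. It also satisfies $\nabla\log\pi(W_*^Tx)=W_*^T\nabla\log\pi(x)$. The first term in (12) therefore equals the right side of (17) again. Proposition A.3 completes the proof. ∎

### B.3 Proof of Theorem 3

Constants in this proof do not depend on $k$. We have $g(x)=2k\|x\|^{2k-2}x$. Put $\gamma=\int\|g\|\,dF_n$, and write
$$V=\mathcal G^{-1}g(X_0)-\mathcal J^{-1}\mathcal K\mathcal G^{-1}g(X_0).$$
By (8), the entries of $\mathcal K\mathcal G^{-1}g(X_0)$ are $O(\gamma)$, so the second term has Frobenius norm $O(\sqrt n\,\gamma)$. Thus $n^{-1}\sum_j\|V_j\|=O(\gamma)$. Differentiating (9) gives
$$b_n=\int\operatorname{tr}(G^{-1}\nabla g)\,dF_n+O(\gamma).$$
The matrix $\nabla g$ is positive semidefinite, with trace $2k(d+2k-2)\|x\|^{2k-2}$. Consequently,
$$b_n\ge(ck^2-Ck)\int\|x\|^{2k-2}dF_n,\qquad\sigma_n^2\le Ck^2\int\|x\|^{4k-2}dF_n .$$
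For large $k$, this gives $\liminf_nb_n/\sigma_n>0$. If $F$ has finite support, comparing both integrals with the atom of largest norm gives $\liminf_nb_n/\sigma_n\ge ck$. Both assertions follow from (4). ∎

## C Proofs for Section 4

*Proof of Theorem 4.* For the edge density, $g(x)=2\int y\,dF_n(y)$. The $\nu_l$ are linearly independent, so (1) is equivalent to $h(x,\nu_l)=2$ for every $l$. Hence $n\psi(X_0)+Z_n=\overline{\deg}$ and $\sigma_n^2\to\sigma^2$.

Let $N$ and $V_*$ be the $d\times d$ matrices with rows $\nu_l^T$ and $v(\nu_l)^T$, so that $B=NN^T$. The equations $h(x,\nu_l)=2$ read
$$Nv(x)+V_*x=2\{Nx-(Nx)\circ(Nx)\}.$$
Differentiation gives
$$\operatorname{div}v(x)=2\sum_l(1-2\nu_l^Tx)-\operatorname{tr}(N^{-1}V_*).$$
Evaluating the same equations at $\nu_1,\dots,\nu_d$ gives $NV_*^T+V_*N^T=2(B-B\circ B)$. Multiplying by $B^{-1}$ and taking traces, we find
$$\operatorname{tr}(N^{-1}V_*)=d-\operatorname{tr}\{B^{-1}(B\circ B)\}.$$
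Therefore $b_n\to b$, and Theorem 2 applies. ∎

## D Proofs for Section 5

Let $\Pi^0$ be the law defined in (6) before conditioning. Define the sub-probability measure
$$\mathbb Q(d\vartheta,Y)=\Pi^0(d\vartheta)\,\mathbb 1(X\in\mathcal X^n)\,p(Y\mid X),$$
and let $p_\Pi(Y)$ be its marginal. Its conditional law given $Y$ is the posterior under $\Pi_{\rm mix}$. Let $p_F(Y)$ be the true marginal law of $Y$. Condition A holds almost surely, and the bounds in Section A are uniform on the event $\lambda_{\min}(\Delta_n)\ge\lambda_{\min}(\Delta)/2$.

### D.1 Transferring rare events to the posterior

Call a sequence of events in $(\vartheta,Y)$, not involving $X_0$, *rare* if its $\mathbb Q$-measure is at most $e^{-cn}$ for large $n$. Transferring such events through a likelihood ratio is a known device, used for planted models by Achlioptas and Coja-Oghlan (2008) and under the name remote contiguity by Kleijn (2021).

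**Lemma D.1.** *Under Condition C, $\mathrm{KL}(p_F\,\|\,p_\Pi)=o(n)$, and rare events have $\mathbb P$-probability tending to zero.*

*Proof.* Fix $\gamma>0$. We first find a finite spherical Gaussian mixture $\mathcal M_1$, with scales in $(0,1)$, such that $\mathrm{KL}(F^{(1)}\|\mathcal M_1)\le\gamma$. Such mixtures are dense among densities in $L^1$, so a sequence of them converges almost everywhere to the density of $F^{(1)}$. Mix each one with a fixed Gaussian of small weight $\gamma'$. The log density ratios are then bounded above on $S$, and the reverse Fatou lemma bounds the upper limit of the divergences by $-\log(1-\gamma')$. This gives $\mathcal M_1$. Let $K_1$ be its number of components.

Put $\eta_n=1/(\sqrt n\log n)$. Partition the support of $F^{(2)}$ into $K_2=O(\eta_n^{-\kappa})$ sets $S_k$ of diameter at most $\eta_n$, and choose a point in each. Let $\omega^*$ list $\lambda$ times the weights of $\mathcal M_1$, followed by the numbers $(1-\lambda)F^{(2)}(S_k)$. Let $\mathcal N$ be the set of mixtures satisfying the following conditions:

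- $K=K_1+K_2$, and $\omega\ge(1-1/n)\omega^*$ coordinatewise;
- the first $K_1$ centers and scales are within $1/n$ of those of $\mathcal M_1$;
- each remaining center is within $\eta_n$ of its chosen point, and its scale is at most $1/n$.

Given $K$, the condition on $\omega$ has probability $n^{-(K-1)}$. Since $\kappa<2$,
$$-\log\Pi^0(\mathcal N)=O(K\log n)=o(n).$$

For $\mathcal M\in\mathcal N$, condition each of its last $K_2$ components to lie within $\eta_n$ of its center. Mix the results with weights $F^{(2)}(S_k)$ to obtain $\mathcal M_2$. Uniformly over $\mathcal N$, the densities satisfy
$$\mathcal M\ge\{1-o(1)\}\{\lambda\mathcal M_1+(1-\lambda)\mathcal M_2\}\quad\text{on }\mathcal X .$$
For large $n$, the law $F'=\lambda F^{(1)}+(1-\lambda)\mathcal M_2$ is supported in $\mathcal X$. By convexity, $\mathrm{KL}(F'\|\mathcal M)\le\gamma+o(1)$. Moreover, $F$ and $F'$ can be coupled within distance $3\eta_n$.

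Now draw $\mathcal M$ from $\Pi^0(\cdot\mid\mathcal N)$, draw the pairs $(x_{0i},x_i)$ independently from this coupling, and draw $Y\sim\mathrm{RDPG}(X_0)$. The marginal law of $Y$ is $p_F$. The divergence of $\mathrm{RDPG}(X_0)$ from $\mathrm{RDPG}(X)$ is at most $Cn^2\eta_n^2$. Compare the law of $(\mathcal M,X,Y)$ with the corresponding marginal of $\mathbb Q$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(p_F\|p_\Pi)\le-\log\Pi^0(\mathcal N)+n\{\gamma+o(1)\}+Cn^2\eta_n^2=\gamma n+o(n).$$
Since $\gamma$ is arbitrary, the first assertion follows.

The negative part of $\log(p_F/p_\Pi)$ has $p_F$-expectation at most one. By Markov's inequality, every event $\mathcal B$ in $(\vartheta,Y)$ satisfies
$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(p_F\|p_\Pi)+1}{cn/2}+e^{cn/2}\,\mathbb Q(\mathcal B).$$
This proves the second assertion. ∎

### D.2 Proof of Theorem 5

Put $\tilde E=Y-XX^T$, so that $(q_{ij})=E-\tilde E$. Under $\mathbb Q$, the graph is generated from $X$. Lemmas A.1 and D.1 therefore show that $\|\tilde E\|_2\le C\sqrt n$ with $\mathbb P$-probability tending to one. They also show that the quantities in (ii)–(iv) are $o_{\mathbb P}(1)$ for arrays of the form $a(x_i)a'(x_j)$, with fixed continuous $a,a'$.

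On the event $\|\tilde E\|_2\le C\sqrt n$, these quantities are Lipschitz in each function for the supremum norm on the unit ball. The family $\{a(W\cdot):W\in\mathbb O(d)\}$ is compact in that norm. A finite net thus extends the conclusions to arrays $a(\tilde x_i)a'(\tilde x_j)$.

*Contraction and (R1).* The matrix $(q_{ij})$ has rank at most $2d$. With probability tending to one, its spectral norm is at most $C\sqrt n$. Lemma 5.4 of Tu et al. (2016) states that
$$\|D\|_F^2\le\frac{\|XX^T-X_0X_0^T\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X_0^TX_0)}.$$
Hence $\|D\|_F\le M$ with probability tending to one, which is the contraction statement.

For smooth $a$, we now have $\|a(\tilde X)-a(X_0)\|=O_{\mathbb P}(1)$ and $\beta_a=O_{\mathbb P}(1)$. Replacing $\tilde X$ by $X_0$ therefore costs $O_{\mathbb P}(n^{-1/2})$ in (iii), and also in (ii) for arrays depending only on $j$. The same two bounds hold for $E$ by Lemma A.1, and hence for $(q_{ij})$. We combine them with the identity
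$$\frac1n\sum_jq_{ij}a(x_{0j})=\delta_i^T\int y\,a(y)\,dF_n(y)+n^{-1/2}\tilde x_i^T\beta_a.\tag{18}$$
By (ii), the left side is $o_{\mathbb P}(1)$ uniformly in $i$. Taking $a$ to be the coordinate functions gives $\max_i\|\Delta_n\delta_i\|=o_{\mathbb P}(1)$. This proves (R1).

*Condition (R2).* Multiply (18) by $n^{-1/2}a'(x_{0i})$ and sum over $i$. By (iii),
$$\beta_{a'}^T\int y\,a(y)\,dF_n+\beta_a^T\int y\,a'(y)\,dF_n=o_{\mathbb P}(1).$$
For coordinate functions $a,a'$, this says that the symmetric matrix $\Sigma=n^{-1/2}X_0^TD$ satisfies $\Sigma\Delta_n+\Delta_n\Sigma=o_{\mathbb P}(1)$. Hence $\Sigma=o_{\mathbb P}(1)$. Taking $a$ arbitrary and $a'$ a coordinate function then gives $\Delta_n\beta_a=o_{\mathbb P}(1)$.

*Condition (R3).* For a product kernel, the vector $R^k(\tilde X)$ has entries $n^{-1}a(\tilde x_i)\{\tilde Ea'(\tilde X)\}_i$. Replacing $\tilde X$ by $X_0$ inside $a$ and $a'$ changes it by $O_{\mathbb P}(\|D\|_{2\to\infty}+n^{-1/2})$ in Euclidean norm. Substitute $\tilde E=E-(q_{ij})$, and use (18) and (R2). By separation of variables, every smooth kernel satisfies
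$$R^k(\tilde X)_i=R^k(X_0)_i-\Big\{\int k(x_{0i},y)y^TdF_n(y)\Big\}\delta_i+\mathrm{rem}_i,\qquad\sum_i\|\mathrm{rem}_i\|^2=o_{\mathbb P}(1).$$
By (10), $R^s(\tilde X)=\xi-D+o_{\mathbb P}(1)$ and $R^r(\tilde X)=\zeta+o_{\mathbb P}(1)$ in Frobenius norm. Together with (R1), this gives
$$Q(\xi-D)=\langle R^s(\tilde X),R^{s'}(\tilde X)\rangle+o_{\mathbb P}(1).$$
Apply (iv) to $\tilde E$, separating variables in both kernels. The right side becomes
$$\frac1{n^2}\sum_{i,j}p_{ij}(1-p_{ij})\,s(\tilde x_i,\tilde x_j)^Ts'(\tilde x_i,\tilde x_j)+o_{\mathbb P}(1)=\bar Q_n+o_{\mathbb P}(1).$$
The draw is therefore regular.

*Verification of (12) with $b_n=0$.* The events $\{K>\epsilon n\}$ and $\{\sum_i\|\varepsilon_i\|^2>2nd\}$ are rare. In particular, $K=o_{\mathbb P}(n)$. For a fixed compactly supported $C^1$ vector field $\varphi$, put
$$\chi_i(\varphi)=\operatorname{div}\varphi(x_i)-\frac{\varepsilon_i^T\{\varphi(x_i)-\varphi(\mu_{z_i})\}}{\tau_{z_i}} .$$
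Under $\Pi^0$, given the mixture and the labels, these variables are independent. They are centered, by Gaussian integration by parts. However small the scales may be, they satisfy
$$|\chi_i(\varphi)|\le C\|\varphi\|_{C^1}(1+\|\varepsilon_i\|^2).\tag{19}$$
Bernstein's inequality for sub-exponential variables shows that $\{|n^{-1}\sum_i\chi_i(\varphi)|>\epsilon\}$ is rare.

The fields $v^W$ are supported in the unit ball and bounded in $C^2$, so they lie in a fixed set that is totally bounded in $C^1$. A finite net, (19) and Lemma D.1 now give
$$\frac1n\sum_i\chi_i(v^W)=o_{\mathbb P}(1).$$

The density of $X$ under $\Pi^0$ is rotation invariant. By Lemma A.4, the shifted draw stays in $\mathcal X^n$ with probability tending to one. On $\mathcal X^n$, up to an additive constant,
$$\log\varpi=-\frac12\sum_k\|\mu_k\|^2-\frac12\sum_i\frac{\|x_i-\mu_{z_i}\|^2}{\tau_{z_i}^2}.$$
Under $T_t$, the first sum changes by $O(K/n)$, because $v^W$ has compact support. Each $\varepsilon_i$ changes by $(t/n)\{v^W(x_i)-v^W(\mu_{z_i})\}/\tau_{z_i}$, a vector of norm $O(\|\varepsilon_i\|/n)$. The left side of (12) is therefore
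$$\frac tn\sum_i\chi_i(v^W)+O\Big(\frac Kn+\frac1{n^2}\sum_i\|\varepsilon_i\|^2\Big)=o_{\mathbb P}(1).$$
Proposition A.3 completes the proof. ∎
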